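# The Bayesian Price of Misspecified States in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that does not know which states of an MDP are reachable must decide how long to look for them. Fruit, Pirotta and Lazaric showed that, in the worst case, this prevents efficient algorithms from having logarithmic regret. They also observed that the usual Bayesian guarantees are void under Dirichlet priors, because the bias span is unbounded. We determine the optimal Bayesian regret, up to logarithmic factors, for Dirichlet priors on any strongly connected weighted graph with self-loops. We treat three cases: all supports are known, the reachable set is unknown, or every support is unknown. In each case the optimal regret is $T^\beta$, where $\beta$ is an explicit function of the weights. With $A$ actions and all weights equal to $\alpha$, an unknown reachable set gives $\beta=(1-\alpha)_+/(1+A\alpha)$, and unknown supports give $\beta=1/(1+\alpha)$. So under some priors the $\sqrt T$ rate of TUCRL can be improved to a polylogarithm, while under others no algorithm attains it, even with known rewards.

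## 1 Introduction

In average-reward reinforcement learning, an agent follows a single trajectory of an unknown MDP and is compared with the best policy [1]. When all states communicate, the regret on a fixed instance can be logarithmic [1, 2]. In practice, state spaces are often written as products of coordinates and contain configurations that cannot occur.

**Misspecified states.** Fruit, Pirotta and Lazaric [3] designed TUCRL for this situation. It has regret $\widetilde O(\sqrt T)$ and, unlike REGAL.C [4] and SCAL [5], needs no bound on the span $H$ of the optimal bias. They also proved that polylogarithmic regret in the presence of an unreachable state is incompatible with a polynomial learning time [3, Lem. 3]. Later work made the leading term minimax optimal without prior knowledge [6, 7]. Zamir, Zurek and Chen [7] obtain $\widetilde O(\sqrt{HSAT}+H^2S^3A)$ and show that a term $H^2SA$ is unavoidable. These lower bounds use instances tuned to the horizon. They leave open how much the difficulty costs on average.

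**Bayesian guarantees.** For bandits with a smooth prior, the optimal Bayesian regret has order $\ln^2T$ [8]. For average-reward MDPs, posterior sampling has Bayesian regret $\widetilde O(\sqrt T)$ if the span [9] or the reward averaging time [10] is bounded on the support of the prior. Appendix B of [3] points out that Dirichlet priors violate the span assumption, and conjectures that the proofs cannot be repaired without new arguments. Integrating the frequentist bounds above over the prior does not settle the question. It never gives less than $\sqrt T$, and it gives no lower bound.

In this paper we find the optimal exponent for three families of priors, two of which give positive probability to unreachable states (Sec. 2). We introduce an algorithm, PUCRL, with Bayesian regret $\widetilde O(T^\beta)$ (Sec. 3), and evaluate $\beta$ on standard graphs (Sec. 4). We then prove that every algorithm has Bayesian regret $\Omega(T^\beta)$ whenever $\beta>0$ (Sec. 5). If $\beta>1/2$, the $\sqrt T$ guarantee questioned in [3] is therefore false for all algorithms.

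Several ingredients come from earlier work. The lower bound places a multi-state version of [3, Ex. 1] inside the prior. The algorithm truncates values as SCAL does, lets the truncation level grow with time in the spirit of [3, 7], and treats unfamiliar states as R-max does [11]. The link between cuts and exit times in Dirichlet environments is due to Tournier [12], and we prove the pointwise form we need. The regret analysis combines surplus clipping [13], a condition number in the style of smoothed analysis [14], and the use of squared values to absorb variances (see e.g. [15]).

## 2 Preliminaries

The state space $\mathcal S$ has $S\ge2$ elements, and the actions are $\mathcal A=\{1,\dots,A\}$ with $A\ge2$. Playing $a$ in $s$ gives a Bernoulli reward with mean $r(s,a)$ and a next state drawn from $p_{sa}$. Policies are stationary and deterministic. As in [3], we make the following assumption.

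**Assumption 1.** The set $C\subseteq\mathcal S$ of states reachable from the initial state $s_1$ is communicating.

There are then a gain $g^*$, a bias $h^*:C\to\mathbb R$ and a policy $\pi^*$ such that
$$\delta(s,a):=g^*+h^*(s)-r(s,a)-p_{sa}h^*\ge0 \tag{1}$$
on $C\times\mathcal A$, with equality for $a=\pi^*(s)$ [16]. We put $H=\max h^*-\min h^*$.

For nonempty $U\subseteq C$, write $\bar U=C\setminus U$, and call $U$ *proper* if $U\ne C$. Let $\tau(U,\pi)\in[1,\infty]$ be the expected number of steps that $\pi$ takes to leave $U$, maximised over starting states in $U$. Let $\tau^-(U)$ and $\tau^+(U)$ be its minimum and maximum over policies.

**Priors.** Fix weights $\alpha(s,y)\ge0$ with $\alpha(s,s)>0$, whose positive entries form a strongly connected graph on $\mathcal S$. A *design* consists of a nonempty set $C$ and supports
$$\{s\}\subseteq\Sigma(s,a)\subseteq\{y\in C:\alpha(s,y)>0\},\qquad(s,a)\in C\times\mathcal A,$$
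that make $C$ communicating. It is *full* if the second inclusion is always an equality.

An MDP is drawn by first drawing a design. Given the design, the following are independent: each $p_{sa}$ is Dirichlet with parameters $(\alpha(s,y))_{y\in\Sigma(s,a)}$, each mean reward is uniform on $[0,1]$, and $s_1$ is uniform on $C$. We consider three laws for the design.

- **Prior I (well specified).** The design is the full one on $\mathcal S$.
- **Prior II (unknown reachable set).** Exactly the full designs have positive probability.
- **Prior III (unknown supports).** Every design has positive probability. This is a version of the sparse priors of [17, 18] that satisfies Assumption 1.

**Learning problem.** The learner knows $T\ge8$ and the prior. Its regret on an MDP $M$, which includes the initial state, is
$$\Delta(M,T)=\mathbb E\Big[Tg^*-\sum_{t=1}^Tr(s_t,a_t)\,\Big|\,M\Big].$$
Its Bayesian regret is $\mathbb E[\Delta(M,T)]$. The symbols $\lesssim$ and $\gtrsim$ hide positive factors that depend only on the prior, including $S$ and $A$.

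**Exponents.** Define the cut $\kappa_C(U)=\sum_{s\in U}\sum_{y\in C\setminus U}\alpha(s,y)$. A *cut pair* is a pair $(k,k')=(\kappa_C(U),\kappa_C(V))$, where $C$ has positive prior probability and $U,V\subset C$ are disjoint and nonempty. Both entries are positive, and $(k',k)$ is also a cut pair. Let $\alpha_{\min}$ be the least positive off-diagonal weight. Define
$$\beta_{\rm I}=\max_{(k,k')}\frac{(1-Ak-kk')_+}{1+k'},\qquad
\beta_{\rm II}=\max_{(k,k')}\frac{(1-k)_+}{1+(A-1)k+k'},\qquad
\beta_{\rm III}=\frac1{1+\alpha_{\min}}, \tag{2}$$
where each maximum runs over the cut pairs of the corresponding prior. We write $\beta$ for the exponent of the prior at hand.

## 3 Probing Upper-Confidence Reinforcement Learning (PUCRL)

Optimism with values capped at $c$ spends about $c$ looking for rewarding states. It may suffer linear regret when $c$ is below the span. PUCRL raises its cap for two reasons: slowly with time, and quickly when it finds evidence that the span could be large. It collects this evidence from states that it happens to visit, so it does not pay to travel to them.

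Let $\iota=\lceil c_0\ln T\rceil$, where $c_0=c_0(S,A)\ge 1$ is fixed in App. C.2.

**Probes.** The algorithm maintains a length $B$. A *probe* $(s,\pi)$ runs $\pi$ for $B$ steps from $s$. A state $s$ is *finished* once $(s,\pi)$ has been probed $\iota$ times at the current length, for every $\pi$. Let $F$ be the set of finished states.

For $s\in F\cap U$, we say that $\pi$ *holds* $s$ in $U$ if at least half of the probes $(s,\pi)$ never left $U$. A *witness* is a set $U\subset\mathcal S$ with states $x\in F\cap U$ and $y\in F\setminus U$ such that every policy holds $x$ in $U$ and some policy holds $y$ in $\mathcal S\setminus U$.

**Optimistic steps.** Let $N(s,a)$ be the number of samples of $(s,a)$ collected outside probes, rounded down to a power of two, or zero if there are none. Let $\hat r,\hat p$ be the empirical means of the first $N(s,a)$ samples, chosen arbitrarily if there are none. Put $\varepsilon_{sa}=\sqrt{\iota/\max\{1,N(s,a)\}}$.

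For $s\in F$, the set $\mathcal M(s,a)$ contains all $\tilde r\in[0,1]$ and all distributions $\tilde p$ on $\mathcal S$ such that
$$|\tilde r-\hat r|\le\varepsilon_{sa},\qquad\big|\sqrt{\tilde p(y)}-\sqrt{\hat p(y)}\big|\le\varepsilon_{sa}\quad\text{for all }y.$$
For $s\notin F$ these two constraints are dropped. Let $\widetilde Lf(s)=\max_a\max_{\mathcal M(s,a)}\{\tilde r+\tilde pf\}$. Given a cap $c$, the algorithm solves
$$\tilde h=\min\{\widetilde L\tilde h-\tilde g,\ c\},\qquad\tilde g=\min_s\widetilde L\tilde h(s), \tag{3}$$
and takes a policy $\tilde\pi$ attaining the maximum in $\widetilde L\tilde h$. A solution exists by Brouwer's theorem on $[0,c]^{\mathcal S}$. The same inputs always produce the same solution and policy.

> **PUCRL.** *Input:* $T$ and exponents $v_F\in[0,1]$ with $v_F\ge v_W$ whenever $F\subseteq W$.
>
> Set $B=1$. Repeat until $T$ steps have been played:
>
> 1. If the current state $s$ is unfinished, run an outstanding probe $(s,\pi)$. If a witness now exists, double $B$ and erase all probe records.
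> 2. Otherwise, suppose this is the $j$-th step since the last probe. Let $\ell$ be the largest power of two not exceeding $j$. Solve (3) with $c=32B+\ell^{v_F}$ and play $\tilde\pi(s)$.

Under Priors II and III we take $v_F=\beta$ for all $F$. Under Prior I we take $v_{\mathcal S}=0$ and, for $F\ne\mathcal S$,
$$v_F=\frac1{1+\underline\kappa(\mathcal S\setminus F)},\qquad\text{where }\ \underline\kappa(W):=\min_{\emptyset\ne V\subseteq W}\kappa_C(V).$$

### 3.1 Analysis of PUCRL

**Theorem 1.** Under each of the three priors, PUCRL satisfies
$$\mathbb E[\Delta(M,T)]\lesssim T^\beta(\ln T)^{S^2A+1}.$$

The proof rests on three lemmas, proved in Apps. A–C.

**Below the square root.** Appendix B defines an almost surely finite number $K=K(M)\ge1$. It measures the sensitivity of the solution of (1) to perturbations. Confidence bonuses too small to change that solution appreciably cost nothing, so the error per step has order $\varepsilon^2$ instead of $\varepsilon$.

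**Lemma 1.** Suppose $\emptyset\ne F\subseteq C$, the true parameters lie in the sets $\mathcal M(s,a)$, and $c>2H$. Put $G=K(1+H)+\min\{c,\tau^-(F)\}$. There is a function $\Phi$ on $C$, with span at most $7G$, such that for all $s\in F$ and $a=\tilde\pi(s)$,
$$g^*-r(s,a)\le p_{sa}\Phi-\Phi(s)+256\,SG\,\varepsilon_{sa}^2.$$

**Regret on a fixed MDP.** Define
$$Q=\max_{U\text{ proper}}\min\{\tau^-(U),\tau^+(\bar U)\},\qquad
X=\max_{\emptyset\ne U\subseteq C}\min\big\{\tau^-(U),\ \min\{\tau^+(U),T\}^{v_U}\big\}.$$
Let $Y$ be the largest $t\in[1,T]$ for which some proper $U$ satisfies
$$\tau^+(U)\ge t,\qquad\max\big\{\min\{\tau^-(U),\tau^+(\bar U)\},\ \tau^-(\bar U)\big\}\ge t^{v_U}/32. \tag{4}$$
If $|C|=1$, put $Q=Y=1$. Here $Q$ controls the probe length, $X$ the cost of searching, and $Y$ the time spent with too small a cap.

**Lemma 2.** For almost every $M$, PUCRL satisfies $\Delta(M,T)\lesssim\iota^4\big(K(Q+X)+Y\big)$.

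**Averaging over the prior.** All three quantities are controlled by
$$Z=\prod_{(s,a)\in C\times\mathcal A}Z_{sa},\qquad Z_{sa}=\prod_{y\in\Sigma(s,a)\setminus\{s\}}p_{sa}(y)^{-\alpha(s,y)}\ge1.$$

**Lemma 3.**

(a) There is $\beta_0\in[0,\beta]$, with $\beta_0<\beta$ if $\beta>0$, such that $\min\{Q,T\}\lesssim T^{\beta_0}Z$. Moreover, $X,Y\lesssim T^\beta Z$.

(b) $\mathbb E[\min\{T,KZ\}]\lesssim(\ln T)^{S(S-1)A+1}$.

*Proof of Thm. 1.* Since $\Delta\le T$, Lemmas 2 and 3(a) give $\Delta(M,T)\lesssim\iota^4T^\beta\min\{T,KZ\}$. Apply Lem. 3(b) and use $SA\ge4$. ∎

## 4 Examples

Suppose that all positive weights equal $\alpha$. The expressions in (2) are nonincreasing in $k$ and $k'$. In each graph below, two disjoint sets attain the smallest cut, which gives the following values.

| Graph | $\beta_{\rm I}$ | $\beta_{\rm II}$ | $\beta_{\rm III}$ |
|---|---|---|---|
| Two-way path | $\frac{(1-A\alpha-\alpha^2)_+}{1+\alpha}$ | $\frac{(1-\alpha)_+}{1+A\alpha}$ | $\frac1{1+\alpha}$ |
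| Square grid | as for the path, with $2\alpha$ for $\alpha$ | $\frac{(1-\alpha)_+}{1+A\alpha}$ | $\frac1{1+\alpha}$ |
| Complete | as for the path, with $(S-1)\alpha$ for $\alpha$ | $\frac{(1-\alpha)_+}{1+A\alpha}$ | $\frac1{1+\alpha}$ |

The random-MDP experiment of [9] draws transitions on the complete graph with $S=6$, $A=2$ and $\alpha=0.1$. For these weights the three exponents are $0$, $3/4$ and $10/11$. Doubt about which states are reachable raises the optimal Bayesian regret from a polylogarithm to $T^{3/4}$.

For uniform weights, $\alpha=1$, the exponents are $0$, $0$ and $1/2$. Under Prior II, the MDP has unreachable states with positive probability, and yet the Bayesian regret is polylogarithmic. This is consistent with [3, Lem. 3], whose hidden state can be entered by only one action. Prior III gives such instances positive probability, and the $\sqrt T$ rate of TUCRL is then optimal even on average.

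The smallest cut alone does not determine $\beta_{\rm I}$. Take two states with off-diagonal weights $k\le k'$. However small $k$ is, $\beta_{\rm I}=0$ once $k(A+k')\ge1$. A state that is hard to enter is harmless if the agent is unlikely to be able to stay there.

## 5 Exploration-exploitation dilemma under a prior

We now show that the exponents in Thm. 1 cannot be improved.

**Theorem 2.** Consider any of the three priors and suppose $\beta>0$. For all sufficiently large $T$, every algorithm satisfies
$$\mathbb E[\Delta(M,T)]\gtrsim T^\beta.$$
The same bound holds when the mean rewards are fixed to a suitable function, independent of $T$ and known to the learner.

The proof is in App. D. The next example explains the formulas.

**Example 1.** The agent starts in a set $U$ with cut $k$, where action 1 is best. Following action 1 costs nothing, so the outside stays hidden only if this action leaves $U$ with probability $O(1/T)$. This has prior probability of order $T^{-k}$. Each other action leaves with probability of order $1/n$, which contributes a factor $n^{-(A-1)k}$. A rewarding set $V$ with cut $k'$ is worth finding if it can retain the agent for about $n$ steps, which contributes $n^{-k'}$.

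An agent that makes $n$ attempts loses order $n$ if there is nothing to find. An agent that makes fewer loses order $T$ if there is. Under Prior I, the Bayesian regret is therefore at least of order
$$T^{-k}n^{-(A-1)k}\min\{n,\ Tn^{-k'}\}.$$
Under Prior II, the set $U$ is closed with constant probability, and the bound becomes
$$\min\{n,\ T^{1-k}n^{-(A-1)k-k'}\}.$$
Under Prior III, a single transition needs to be small, and the bound is $\min\{n,Tn^{-\alpha_{\min}}\}$. Maximising over $n$ gives (2).

## 6 Conclusion

We determined the optimal Bayesian regret, up to logarithmic factors, under Dirichlet priors with known supports, an unknown reachable set, or unknown supports. Whenever this regret is polynomial, its exponent is set by the hidden-state dilemma of [3].

Our bounds concern the dependence on $T$ for a fixed prior. We leave open: **1)** the exact power of the logarithm, including when $\beta=0$; **2)** whether the same exponents can be attained with constants and running time polynomial in $S$, since PUCRL enumerates policies; **3)** the exponent when the weights depend on the action.

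## A Exit times

### A.1 Drift

**Lemma 4.** Let $f:C\to[0,\infty)$ satisfy $p_{s\pi(s)}f\le f(s)+1$ on $C$, and $f\ge m>0$ on $\bar U$. Let $\sigma$ be the number of steps that $\pi$ takes to leave $U$ from $x\in U$. Then
$$\mathbb E\sigma\ge m-f(x),\qquad\mathbb P(\sigma\le B)\le\frac{f(x)+B}m.$$

*Proof.* Optional stopping gives $m\,\mathbb P(\sigma\le B)\le f(x)+\mathbb E\min\{\sigma,B\}$, which implies the second claim. The first is trivial if $\mathbb E\sigma=\infty$, and otherwise follows by letting $B\to\infty$. ∎

By (1), the lemma applies to $f=h^*-\min h^*$ with any policy, and to $f=\max h^*-h^*$ with $\pi^*$. If $H>0$, apply it to
$$U^*=\{s\in C:h^*(s)<\min h^*+H/2\}$$
and to its complement. This gives $\tau^-(U^*)\ge H/2$ and $\tau^+(C\setminus U^*)\ge H/2$. Hence, in all cases,
$$H\le2Q. \tag{5}$$

### A.2 Cuts

**Lemma 5.** Let $U$ be proper. For every design, $\tau^-(U)\le SZ^{1/\alpha_{\min}}$. For a full design, with $k=\underline\kappa(U)$ and $k'=\underline\kappa(\bar U)$,
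$$\tau^+(U)^k\,\tau^-(U)^{(A-1)k}\,\tau^+(\bar U)^{k'}\,\tau^-(\bar U)^{(A-1)k'}\lesssim Z. \tag{6}$$

*Proof.* Take a policy that follows shortest paths to $\bar U$ in the support graph. Each such path has fewer than $S$ transitions, all distinct and off-diagonal. Its probability is thus at least $Z^{-1/\alpha_{\min}}$, which proves the first claim.

In a full design, every policy $\pi$ is irreducible on $C$. Start it at a state attaining $\tau(U,\pi)$. Let $\nu(s)$ be the expected number of visits to $s$ before leaving $U$, with $\nu=0$ on $\bar U$, and let $u=\max\{1,\nu\}$.

For $s\in U$, the product $\nu(s)p_{s\pi(s)}(y)$ is at most $\nu(y)$ if $y\in U$, and at most $1$ otherwise. Hence $p_{s\pi(s)}(y)\le\min\{1,u(y)/u(s)\}$, that is,
$$\ln\frac1{p_{s\pi(s)}(y)}\ge\int_1^\infty\mathbf 1\{u(y)\le z<u(s)\}\,\frac{dz}z.$$
Multiply by $\alpha(s,y)$ and sum. For $1\le z<\max u$, the set $\{u>z\}$ is a nonempty subset of $U$. Also $\max u\ge\tau(U,\pi)/S$. Therefore
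$$\sum_{s\in U}\ln Z_{s\pi(s)}\ge\int_1^{\max u}\kappa_C(\{u>z\})\,\frac{dz}z\ge k\ln\frac{\tau(U,\pi)}S.$$
Apply this to a policy $\pi$ attaining $\tau^+(U)$ and to its $A-1$ shifts $\pi+j\pmod A$. These policies use disjoint state-action pairs. Doing the same on $\bar U$ and adding the inequalities gives (6). ∎

### A.3 Proof of Lem. 3(a)

We repeatedly use the implication
$$1\le x\le x_0\ \text{ and }\ x^\rho\lesssim Z\quad\Longrightarrow\quad x\lesssim x_0^{(1-\rho)_+}Z. \tag{7}$$

**Priors I and II.** Put $\psi_v(k,k')=1-k-v((A-1)k+k')$, which is strictly decreasing in $v$. By (2), every cut pair satisfies
$$\psi_{1/(1+k')}(k,k')\le\beta\ \text{ under Prior I},\qquad\psi_\beta(k,k')\le\beta\ \text{ under Prior II}. \tag{8}$$
Fix a proper $U$, and let $k=\underline\kappa(U)$, $k'=\underline\kappa(\bar U)$ and $v=v_U$. Then $(k,k')$ is a cut pair.

*Bound on $Q$.* By (6), $\min\{\tau^-(U),\tau^+(\bar U)\}^{Ak+k'}\lesssim Z$. By (7), we may take $\beta_0$ to be the maximum of $(\psi_1)_+$ over cut pairs. Both subscripts in (8) are below $1$, so $\psi_1<\beta$ for every cut pair, as required.

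*Bound on $X$.* Under Prior II, $X\le T^\beta$. Under Prior I, the set $\mathcal S$ contributes $1$. The contribution $x$ of $U$ satisfies $x\le T^v$, $\tau^-(U)\ge x$ and $\tau^+(U)\ge x^{1+k'}$. Then (6) gives $x^{Ak+kk'}\lesssim Z$, and (7) gives $x\lesssim T^\beta Z$.

*Bound on $Y$.* If $U$ and $t$ satisfy (4), then (6) gives
$$t^{1-\psi_v(k,k')}\lesssim Z\qquad\text{or}\qquad t^{k+vAk'}\lesssim Z.$$
By (7) and (8), it remains to show that $1-k-vAk'\le\beta$. If $k'\ge k$, this quantity is at most $\psi_v(k,k')\le\beta$. If $k'<k$, then
$$1-k-vAk'=\psi_v(k',k)-(1-v)(k-k')\le\psi_v(k',k)\le\beta.$$
The last step is (8) for the pair $(k',k)$. Under Prior I it also uses $v\ge1/(1+k)$.

**Prior III.** Again $X\le T^\beta$. The first claim of Lem. 5 gives $Q^{\alpha_{\min}}\lesssim Z$ and $Y^{\beta\alpha_{\min}}\lesssim Z$. Now apply (7), noting that $1-\beta\alpha_{\min}=\beta$ and $\beta_0:=(1-\alpha_{\min})_+<\beta$. ∎

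## B The condition number

### B.1 Definition

Fix the design and a state $s_0\in C$. Given a policy $\pi$ and a vector $\rho\in\mathbb R^{C\times\mathcal A}$, consider the square linear system
$$g+h(s)-p_{sa}h-d(s,a)=\rho(s,a),\qquad(s,a)\in C\times\mathcal A, \tag{9}$$
in unknowns $(g,h,d)$ normalised by $h(s_0)=0$ and $d(s,\pi(s))=0$.

A solution of the homogeneous system has $g=0$ and $h$ harmonic for $\pi$. So (9) is nonsingular exactly when $\pi$ has one recurrent class, a property that depends only on the design. A singular system is almost surely unsolvable for $\rho=r$, since $r$ has a density and is independent of $p$. By (1), the system of $\pi^*$ is solvable, so it is almost surely nonsingular.

For nonsingular $\pi$, let $\mathcal F_\pi$ consist of the linear forms $\rho\mapsto d(s,a)$ for $a\ne\pi(s)$, and $\rho\mapsto h(x)-h(y)$ for $x\ne y$. Write each as $\varphi(\rho)=\sum_i\varphi_i\rho_i$, where $i$ ranges over state-action pairs. These forms are nonzero, so $\varphi(r)\ne0$ almost surely. With $h$ the solution for $\rho=r$, define
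$$w_i^\pi=1+\sum_yp_i(y)\,|h(y)-p_ih|,\qquad
K=\max\Big\{1,\ 2\max_\pi\max_{\varphi\in\mathcal F_\pi}\frac{\sum_i|\varphi_i|w_i^\pi}{|\varphi(r)|}\Big\}.$$

Write $w=w^{\pi^*}$. If $|\xi|\le w/K$ coordinatewise, then $|\varphi(\xi)|\le|\varphi(r)|/2$ for all $\varphi\in\mathcal F_{\pi^*}$. Hence the solution $(g_\xi,h_\xi,d_\xi)$ of (9) for $\pi^*$ and $\rho=r+\xi$ satisfies
$$d_\xi\ge\delta/2,\qquad|h_\xi(x)-h_\xi(y)|\le2|h^*(x)-h^*(y)|\quad\text{for all }x,y\in C. \tag{10}$$

### B.2 Proof of Lem. 3(b)

There are finitely many designs, so we condition on one. Let $\eta=1-1/\ln T\in[1/2,1)$. Tilting the prior by $Z^\eta$ gives the law $\mathbb P_\eta$ in which all off-diagonal weights are multiplied by $1-\eta$. The Dirichlet normalising constants, together with $\Gamma(z)=\Gamma(1+z)/z$, give
$$\mathbb E[Z^\eta]\lesssim(1-\eta)^{-S(S-1)A}. \tag{11}$$

We claim that $\mathbb P_\eta(K>x)\lesssim1/x$, uniformly in $\eta$. Write $p_i(y)=\gamma_{iy}/\sum_{y'}\gamma_{iy'}$ with independent Gamma variables, and fix $\pi$ and $\varphi$. Differentiating (9) shows that an infinitesimal change $\dot p_i$ acts like a change $\dot p_ih$ of $\rho_i$. Thus
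$$\frac{\partial\varphi(r)}{\partial r_i}=\varphi_i,\qquad
\gamma_{iy}\frac{\partial\varphi(r)}{\partial\gamma_{iy}}=\varphi_i\,p_i(y)\,(h(y)-p_ih),$$
and consequently
$$\frac{\sum_i|\varphi_i|w_i^\pi}{|\varphi(r)|}=\sum_i\Big|\frac{\partial\ln|\varphi(r)|}{\partial r_i}\Big|+\sum_{i,y}\Big|\frac{\partial\ln|\varphi(r)|}{\partial\ln\gamma_{iy}}\Big|.$$
We bound each term conditionally on all variables other than its own.

A term of the first sum is $0$ or $1/|r_i-z|$ for some real $z$. It exceeds $x$ with probability at most $2/x$.

For the second sum, multiply equation $i$ of (9) by $\sum_{y'}\gamma_{iy'}$. The variable $\gamma=\gamma_{iy}$ then occurs in a single equation, and affinely. By Cramer's rule, $\varphi(r)$ is a ratio of two affine functions of $\gamma$. The term is therefore at most a sum of two expressions $|\gamma/(\gamma-z)|$ with $z$ real. For $x\ge2$, such an expression exceeds $x$ only if $z>0$ and $|\ln\gamma-\ln z|\le2/x$.

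If $\gamma$ has shape $a$, the density of $\ln\gamma$ is at most $a^ae^{-a}/\Gamma(a)\le\sqrt{a/(2\pi)}$, by Stirling's inequality. The shapes are bounded uniformly in $\eta$, so the event has probability $\lesssim1/x$. A union bound over terms, forms and policies proves the claim.

The claim gives $\mathbb E_\eta[K^\eta]\lesssim1/(1-\eta)$. Together with (11),
$$\mathbb E[\min\{T,KZ\}]\le T^{1-\eta}\,\mathbb E[Z^\eta]\,\mathbb E_\eta[K^\eta]\lesssim(\ln T)^{S(S-1)A+1}.\qquad∎$$

## C Regret of PUCRL

### C.1 Proof of Lem. 1

**Range of $\tilde h$.** By (3), $\min\tilde h=0$ and $\tilde h\le c$. Evaluating (3) at a maximiser of $\tilde h$ gives $\tilde g\le1$. States outside $F$ maximise $\widetilde L\tilde h$, and hence $\tilde h$. So $\tilde h(x_0)=0$ for some $x_0\in F$.

On $C\times\mathcal A$ we have $p_{sa}\tilde h\le\tilde h(s)+1$. This is clear if $\tilde h(s)=c$. Otherwise it follows from $\tilde h(s)=\widetilde L\tilde h(s)-\tilde g$. Lemma 4, applied from $x_0$, now gives
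$$\max\tilde h\le\min\{c,\tau^-(F)\}.$$

**Optimism.** On $C\times\mathcal A$, define the surplus
$$b(s,a)=\max_{\mathcal M(s,a)}\{\tilde r+\tilde p\tilde h\}-r(s,a)-p_{sa}\tilde h\ge0.$$
Split it as $b=\xi+b'$, where $\xi=\min\{b,w/K\}$ and $b'=(b-w/K)_+$. Then (10) holds. Let $u=\tilde h-h_\xi$ on $C$, after shifting $h_\xi$ so that $\min u=0$. We have $u\le\max\tilde h+2H\le2G$.

Let $s$ minimise $u$. If $\tilde h(s)=c$, then $u(s)-u(x_0)\ge c-2H>0$, which is impossible. So $\tilde h(s)<c$, and for $a=\pi^*(s)$,
$$\tilde g+\tilde h(s)\ge r(s,a)+\xi(s,a)+p_{sa}\tilde h=g_\xi+h_\xi(s)+p_{sa}u\ge g_\xi+\tilde h(s).$$
Hence $\tilde g\ge g_\xi$.

Now fix any $s\in F$, let $a=\tilde\pi(s)$, and drop $(s,a)$ from the notation. By (3), $\tilde g+\tilde h(s)\le r+\xi+b'+p\tilde h$. Subtracting (9) and using (10) gives
$$pu-u(s)\ge\delta/2-b'. \tag{12}$$

**The clipped surplus.** Every $(\tilde r,\tilde p)\in\mathcal M(s,a)$ satisfies $|\tilde r-r|\le2\varepsilon$ and $|\tilde p(y)-p(y)|\le4\varepsilon\sqrt{p(y)}+4\varepsilon^2$. Centring $\tilde h$ at $p\tilde h$, we obtain
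$$b\le2\varepsilon+4\varepsilon\sum_{y\in C}\sqrt{p(y)}\,|\tilde h(y)-p\tilde h|+4S\varepsilon^2\max\tilde h.$$
Let $z_y=|h_\xi(y)-ph_\xi|$. By (10), $\sum_yz_y\le2SH$ and
$$\sum_yp(y)z_y\le2\sum_{y,y'}p(y)p(y')\,|h^*(y)-h^*(y')|\le4(w-1).$$
Since $\tilde h=h_\xi+u$ on $C$, Cauchy–Schwarz gives
$$\sum_{y\in C}\sqrt{p(y)}\,|\tilde h(y)-p\tilde h|\le\sqrt{8SH(w-1)}+\sqrt{S\operatorname{Var}_p(u)}.$$
We have $2\varepsilon\le1/K+K\varepsilon^2$ and $4\varepsilon\sqrt{8SH(w-1)}\le(w-1)/K+32SKH\varepsilon^2$. Clipping removes the resulting term $w/K$, so
$$b'\le4\varepsilon\sqrt{S\operatorname{Var}_p(u)}+32SG\varepsilon^2\le\frac{\operatorname{Var}_p(u)}{8G}+64SG\varepsilon^2. \tag{13}$$

**The potential.** Let $f=u+u^2/(4G)$, which takes values in $[0,3G]$. Then
$$pf-f(s)=\Big(1+\frac{u(s)}{2G}\Big)\big(pu-u(s)\big)+\frac{p\big[(u-u(s))^2\big]}{4G}.$$
The first factor lies in $[1,2]$. By (12) and (13),
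$$pf-f(s)\ge\frac\delta2-2b'+\frac{\operatorname{Var}_p(u)}{4G}\ge\frac\delta2-128SG\varepsilon^2.$$
Since $g^*-r=\delta+ph^*-h^*(s)$, the function $\Phi=2f+h^*$ has the required properties. ∎

### C.2 Proof of Lem. 2

Fix $M$. A *stretch* is a maximal run of optimistic steps. During a stretch, $B$ and $F$ are constant, no witness exists, and every action is played from a state of $F\subseteq C$. An *episode* is a maximal part of a stretch on which $\ell$ and the rounded counts are constant.

The length $B$ doubles only after a completed probe, so $B\le2T$. There are thus $\lesssim\iota^2$ probes and stretches, and $\lesssim\iota^3$ episodes. The sum of $\varepsilon_{s_ta_t}^2$ over optimistic steps is $\lesssim\iota^2$.

**The good event.** Let $\mathcal E$ be the event that the following hold up to time $T$.

1. The true parameters always lie in the sets $\mathcal M(s,a)$.
2. For every length, finished state, policy and set $U$, the fraction of probes staying in $U$ differs from its mean by less than $1/4$.
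3. For every nonempty $U\subseteq C$, at most $3\iota\,\tau^+(U)$ consecutive states lie in $U$.

In item 1, each inequality fails with probability at most $2e^{-\iota}$ for a given sample size. This follows from Hoeffding's inequality and from Chernoff's bound with $\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$. In item 2, each estimate fails with probability at most $2e^{-\iota/8}$.

For item 3 we use a standard fact [19]: if every stationary deterministic policy leaves $U$ almost surely, then one of them maximises the expected exit time among all history-dependent strategies. By Markov's inequality, each block of $\lceil2\tau^+(U)\rceil\le3\tau^+(U)$ steps leaves $U$ with conditional probability at least $1/2$. The failure probability for a given set and starting time is therefore at most $2^{-\iota}$.

By a union bound, we can fix $c_0(S,A)$ so that $\mathbb P(\mathcal E)\ge1-1/T$.

**Probes.** On $\mathcal E$, a witness $U$ at length $B$ implies $\tau^-(U\cap C)\ge B/4$ and $\tau^+(C\setminus U)\ge B/4$. So $B\le4Q$ whenever it is about to double, and $B\le8Q$ throughout. Probes occupy $\lesssim\iota^2Q$ steps.

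**Steps with $c\le2H$.** Work on $\mathcal E$ and consider such a step, the $j$-th of its stretch. Then $1\le B\le H/16$. Define
$$C^-=\{h^*\le\min h^*+H/16\},\qquad C^+=\{h^*\ge\max h^*-H/16\}.$$
By Lem. 4, any policy started in $C^-$ leaves $U^*$ within $B$ steps with probability at most $1/4$. Likewise, $\pi^*$ started in $C^+$ enters $U^*$ within $B$ steps with probability at most $1/4$. If $F$ met both $C^-$ and $C^+$, item 2 would yield a witness. So one of two cases holds.

- $F\subseteq W:=C\setminus C^+$. Lemma 4 gives $\tau^-(W)\ge15H/16$ and $\tau^+(\bar W)\ge H/16$.
- $F\subseteq W:=C\setminus C^-$. Lemma 4 gives $\tau^-(\bar W)\ge H/16$.

In both cases $H/16\ge\ell^{v_F}/32\ge\ell^{v_W}/32$, and item 3 gives $\ell\le3\iota\,\tau^+(W)$. Thus $t=\ell/(3\iota)$ is either below $1$ or satisfies (4) with $W$. It follows that $j<2\ell\le6\iota Y$. Summing over stretches, there are $\lesssim\iota^3Y$ such steps.

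**Remaining steps.** Call an episode *regular* if the hypotheses of Lem. 1 hold and
$$\min\{c,\tau^-(F)\}\le256Q+3\iota X.$$
Given $M$, regularity is determined when the episode starts. On $\mathcal E$, every episode with $c>2H$ is regular, because $B\le8Q$ and $\ell\le3\iota\min\{\tau^+(F),T\}$.

By (5), regular episodes have $G\lesssim\iota K(Q+X)$. Sum Lem. 1 over their steps, and write
$$p_{s_ta_t}\Phi-\Phi(s_t)=\big(p_{s_ta_t}\Phi-\Phi(s_{t+1})\big)+\big(\Phi(s_{t+1})-\Phi(s_t)\big).$$
The first part has conditional mean zero. The second telescopes to at most $7G$ per episode. Regular episodes therefore contribute $\lesssim\iota^4K(Q+X)$ in expectation.

Every other step costs at most $1$. There are $\lesssim\iota^2Q+\iota^3Y$ of them on $\mathcal E$, and at most $T$ on its complement. Adding these contributions proves the lemma. ∎

## D Proof of Thm. 2

**Two designs.** We choose disjoint sets $U,V$, a state $x\in U$, and two designs numbered 0 and 1.

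Under Priors I and II, take $C,U,V$ attaining the maximum in (2), with cuts $(k,k')$. We may assume that $U$ induces a strongly connected subgraph. Indeed, replacing $U$ by a sink component of its induced subgraph does not increase its cut. Design 1 is the full design on $C$. Design 0 is the same design under Prior I, and the full design on $U$ under Prior II.

Under Prior III, take an edge $(x,y)$ with $x\ne y$ and weight $\alpha_{\min}$, and put $U=\{x\}$ and $V=\{y\}$. Design 0 has the single state $x$. Design 1 lives on a simple cycle through $(x,y)$. At each state of the cycle, action 2 either stays or advances, and all other actions stay.

Put $n=\lceil T^{1/(1+k')}\rceil$ under Prior I, and $n=\lceil T^\beta\rceil$ otherwise. In all cases $n\to\infty$. Let $D=S(4S)^S$ and $\zeta=1/(1600D)$. Fix any mean rewards satisfying
$$r(s,1)\in[\tfrac12-\zeta,\tfrac12]\ \text{ and }\ r(s,a)\le\tfrac1{10}\quad(s\in U,\ a\ne1),\qquad r(s,1)\ge0.99\quad(s\in V). \tag{14}$$
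The algorithm may know $r$.

**Two events.** Call a distribution *spread* if each coordinate in its support is at least $1/(2S)$. For $s\in U$, let $\lambda_{sa}$ be the probability that $p_{sa}$ leaves $U$. Let $\omega$ be the collection of these rows conditioned on staying in $U$.

By the aggregation property of Dirichlet laws, $\omega$ has the same law under both designs and is independent of the other parameters. Each $\lambda_{sa}$ is either identically zero or Beta distributed, with first parameter equal to the weight leaving $U$ in that row. It is also independent of the row conditioned on leaving $U$. Let $\Omega$ be the event that all rows of $\omega$ are spread. Its probability is a positive constant.

The events $E_0$ and $E_1$ both require that $s_1=x$ and
$$\lambda_{s1}\le\frac1{8T},\qquad\lambda_{sa}\le\frac1{8n}\quad(s\in U,\ a\ne1).$$
The event $E_0$ further requires design 0, with all rows at states outside $U$ spread. The event $E_1$ further requires design 1 and three conditions:

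- each nonzero $\lambda_{s2}$ is at least $1/(16n)$, and that row conditioned on leaving $U$ is spread;
- the row $p_{s2}$ is spread for $s\notin U\cup V$;
- action 1 leaves $V$ with probability at most $\zeta/n$ from every state of $V$.

For $z\le1/2$, a Beta variable with first parameter $a$ falls in $[z/2,z]$ with probability $\gtrsim z^a$. This gives the following lower bounds, up to constants.

| Prior | $\mathbb P(E_0)$ | $\mathbb P(E_1)$ |
|---|---|---|
| I | $T^{-k}n^{-(A-1)k}$ | $T^{-k}n^{-(A-1)k-k'}$ |
| II | $1$ | $T^{-k}n^{-(A-1)k-k'}$ |
| III | $1$ | $n^{-\alpha_{\min}}$ |

By the choice of $n$,
$$n\,\mathbb P(E_0)\gtrsim T^\beta,\qquad T\,\mathbb P(E_1)\gtrsim T^\beta. \tag{15}$$
Conditioning on either event leaves the law of $\omega$ unchanged.

**Coupling.** Let $M_\omega$ be the closed MDP on $U$ with rows $\omega$, started at $x$. Let $N$ count the steps up to time $T$ at which the algorithm is in $U$ and plays an action other than 1. Let $\Omega_0$ be the set of $\omega\in\Omega$ with $\mathbb P_{M_\omega}(N\ge n)\ge1/2$, and let $\Omega_1=\Omega\setminus\Omega_0$.

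For $M$ in $E_0$ or $E_1$, couple the runs on $M$ and $M_\omega$ until the former leaves $U$. Stop at time $T$, or when the count $N$ reaches $n$. The probability of leaving $U$ by then is at most $T/(8T)+n/(8n)=1/4$. Therefore:

- if $\omega\in\Omega_0$, then $\mathbb E[N\mid M]\ge n/4$;
- if $\omega\in\Omega_1$, the run on $M$ stays in $U$ for all $T$ steps with probability at least $1/4$.

**Regret on $E_0\cap\{\omega\in\Omega_0\}$.** Let $(g_0,h_0)$ be the gain and bias of always playing action 1 in $M_\omega$, with $\min h_0=0$. This policy reaches $x$ in expected time at most $D$, so $h_0\le2\zeta D\le1/10$. By (14), every other action has gap at least $1/4$ with respect to $(g_0,h_0)$ in $M_\omega$.

Let $m(s)$ be the largest expected time to reach $U$ from $s$ in $M$, over all policies. The rows outside $U$ are spread, so $m\le D$. Outside $U$ we also have $m(s)\ge1+p_{sa}m$ for every $a$. Extend $h_0$ outside $U$ in two ways, by $h^+=1+m$ and by $h^-=-m$. With $\lambda_{sa}=0$ for $s\notin U$, we have on all reachable states
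$$r(s,a)+p_{sa}h^+\le g_0+h^+(s)-\tfrac14\mathbf 1\{s\in U,\ a\ne1\}+(1+D)\lambda_{sa},$$
$$r(s,1)+p_{s1}h^-\ge g_0+h^-(s)-(1+D)\lambda_{s1}.$$
The second inequality gives $g^*\ge g_0-(1+D)/(8T)$. Summing the first along the trajectory then gives, for large $T$,
$$\Delta(M,T)\ge\Big(\frac14-\frac{1+D}{8n}\Big)\mathbb E[N\mid M]-2(1+D)\gtrsim n. \tag{16}$$

**Regret on $E_1\cap\{\omega\in\Omega_1\}$.** Consider the policy that plays 1 in $V$ and 2 elsewhere. From any state there is a simple path to $V$ that leaves $U$ at most once. To obtain it, take a shortest path and reroute it inside $U$ between its first and last visits to $U$. This path has probability at least $(4S)^{-S}/(16n)$. The expected time $m'$ to reach $V$ under this policy is thus at most $16nD$.

Let $P$ be the transition matrix of the policy and $\mu$ a stationary distribution. The identity $\mu(Pm'-m')=0$ gives
$$\mu(C\setminus V)=\sum_{s\in V}\mu(s)\,p_{s1}m'\le\frac\zeta n\cdot16nD=0.01.$$
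Hence $g^*\ge0.98$. With probability at least $1/4$ the learner stays in $U$, where mean rewards are at most $1/2$. Its expected total reward is therefore at most $7T/8$, and
$$\Delta(M,T)\ge T/10. \tag{17}$$

**Averaging.** One of $\Omega_0,\Omega_1$ carries at least half the probability of $\Omega$. By (15)–(17), the corresponding event contributes $\gtrsim T^\beta$ to the Bayesian regret.

On other instances the regret may be negative. Summing (1) along the trajectory and using (5) gives
$$\Delta(M,T)\ge-\min\{H,T\}\ge-2\min\{Q,T\}.$$
The quantity $Q$ does not depend on $r$, and Lem. 3 gives
$$\mathbb E[\min\{Q,T\}]\lesssim T^{\beta_0}(\ln T)^{S(S-1)A+1}=o(T^\beta).$$
This proves the theorem for each fixed $r$ satisfying (14), with constants that do not depend on $r$. Uniform rewards satisfy (14) with positive probability, and the bound on the negative part holds for all $r$. Averaging over $r$ completes the proof. ∎
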